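# THE ORDER OF A STRONG MINIMUM AT A LIPSCHITZ EXTREMAL

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We ask which rates of growth, in the uniform norm, the integral in the problem of Bolza can have at a Lipschitz strong local minimum. The Lagrangian is $C^3$ and superlinear, but need not be convex, and the strengthened Legendre condition holds along the minimizing arc. We prove that if the least increment of the integral at distance $r$ is large compared with $r^3$, then it is at least a multiple of $r^2$, and the arc has only finitely many corners. Thus no order of growth lies strictly between 2 and 3. The threshold is exact. A polynomial Lagrangian has a minimizer with infinitely many corners and cubic growth, and every order $q\ge3$ occurs for $C^\infty$ Lagrangians.

## 1. Introduction.

For a Lagrangian $L:[a,b]\times\mathbb R^n\times\mathbb R^n\to\mathbb R$, consider the problem

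$$(P)\qquad \text{minimize } J(x)=\int_a^b L\big(t,x(t),\dot x(t)\big)\,dt,\qquad x(a)=x_a,\quad x(b)=x_b .$$

The *feasible arcs* are the absolutely continuous functions with these end values, and $\|\cdot\|$ denotes the uniform norm. With a feasible arc $\tilde x$ we associate its *growth function*

$$\gamma(r):=\inf\{J(x)-J(\tilde x): x \text{ feasible},\ \|x-\tilde x\|=r\}.$$

Thus $\tilde x$ is a *strong local minimum* when $\gamma(r)\ge0$ for all small $r$. It has *quadratic growth* when $\gamma(r)\ge cr^2$ for some $c>0$ and all small $r$. The *order* of the minimum is the infimum of those $q>0$ for which $\gamma(r)\ge r^q$ for all small $r$, and is $\infty$ if there are none. Growth exponents govern the stability of minimizers under perturbation; see [5].

An arc is *piecewise* $C^k$ if $[a,b]$ can be divided into finitely many closed intervals, called *pieces*, on each of which it is $C^k$. We first recall what is known about minimizers that are not $C^1$.

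1.1. *Lipschitz extremals.* Let $\tilde x$ be Lipschitz and put $\tilde u=\dot{\tilde x}$. A tilde over $L$ or its derivatives indicates evaluation at $(t,\tilde x(t),\tilde u(t))$. The excess function is

$$E(t,x,v,u)=L(t,x,u)-L(t,x,v)-L_u(t,x,v)\cdot(u-v).$$

If $L$ is $C^1$ and $\tilde x$ is a strong local minimum, there are Lipschitz functions $p$ and $h$ for which the conditions of Euler, du Bois-Reymond and Weierstrass hold almost everywhere [4, §2.2]:

$$(E)\qquad p=\tilde L_u,\qquad \dot p=\tilde L_x,$$

$$(D)\qquad h=\tilde L-p\cdot\tilde u,\qquad \dot h=\tilde L_t,$$

$$(W)\qquad E\big(t,\tilde x(t),\tilde u(t),u\big)\ge0\quad\text{for all }u\in\mathbb R^n.$$

The strengthened Legendre condition is

$$(L)'\qquad \tilde L_{uu}(t)\ge\delta\,\mathrm{Id}\quad\text{a.e., for some }\delta>0 .$$

Condition $(J)'$ excludes points conjugate to $a$ from $(a,b]$. Condition $(W)'$ requires the inequality in $(W)$ to persist when $(\tilde x(t),\tilde u(t))$ is replaced by any point within a fixed distance of it.

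THEOREM 1 (Zeidan [11]). *Let $\tilde x$ be Lipschitz and feasible. Suppose that, within a fixed distance of $(\tilde x,\tilde u)$, $L$ is measurable in $t$ and $C^2$ in $(x,u)$, with a Hessian that is continuous in $(x,u)$ uniformly in $t$. Suppose that along $\tilde x$ this Hessian is essentially bounded and $L,L_x,L_u$ are integrable. If $(E)$, $(L)'$, $(J)'$ and $(W)'$ hold, then $\tilde x$ is a strict strong local minimum.*

The example in [11] is the arc $t^2|\sin(\pi/t)|$. It has infinitely many corners, which are produced by discontinuities of $L$ in $t$. For a smooth Lagrangian the hypotheses of Theorem 1 allow no corner at all; see the remark in §3.1.

1.2. *Corners for smooth Lagrangians.* Smooth nonconvex Lagrangians do have broken minimizers. Milyutin and Osmolovskii [9] developed necessary and sufficient quadratic conditions for them, and a Riccati form of the sufficient conditions is given in [10]. Agrachev and Motta [1] recently obtained a conjugate point theory for piecewise regular extremals. These conditions take a finite number of corners as a hypothesis. Finiteness is proved in [1, §4] for a class of scalar double-well Lagrangians.

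On the other hand, it has been known since Fuller [7] that the switchings of an optimal control may accumulate. See [12], and see [2] for the structure of the switching set of generic single-input systems.

This leads to our question. When $L$ is smooth, how sharp can the minimum be at an arc like the one in [11]? More generally, which orders are possible at a Lipschitz minimizer satisfying $(L)'$? We show that the finite orders form the set $\{2\}\cup[3,\infty)$, and that those compatible with infinitely many corners form $[3,\infty)$. We know of no earlier result of this kind.

The proof uses two changes of time. The first alters the clock only while the velocity lies in one well of $L$. It is a relative of the time change of Dubovitskii and Milyutin [6]. The second enlarges a given variation, multiplying its small velocities in size and its large ones in duration. The separation of a variation into these two parts is a known device [3], [8], [9]. What we add is that both changes of time can be made with an error of third order.

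## 2. Statement of the main result.

We make the following assumptions.

$(H)$
- (i) $L$ is $C^3$ on $[a,b]\times\mathbb R^n\times\mathbb R^n$.
- (ii) $L(t,x,u)/|u|\to\infty$ as $|u|\to\infty$, uniformly for $(t,x)$ in compact sets.

THEOREM 2. *Assume $(H)$, and let $\tilde x$ be a Lipschitz strong local minimum for $(P)$ satisfying $(L)'$. Then exactly one of the following holds, with $C$ a constant.*

(a) *$\tilde x$ is piecewise $C^3$ and has quadratic growth.*

(b) *$\tilde x$ is piecewise $C^3$, and $\gamma(r)\le Cr^3$ for all small $r$.*

(c) *$\tilde x$ is not piecewise $C^1$, and $\gamma(r_k)\le Cr_k^3$ for some sequence $r_k\downarrow0$.*

*In particular, if $\gamma(r)/r^3\to\infty$ as $r\downarrow 0$, then $\tilde x$ has quadratic growth and finitely many corners.*

THEOREM 3. (i) *Each of the cases* (b) *and* (c) *occurs for a polynomial Lagrangian with $\gamma(r)\ge cr^3$ for some $c>0$ and all small $r$. In case* (c) *one can take $n=3$ and $L$ independent of $t$.*

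(ii) *For every real $q\ge3$, case* (c) *occurs with $n=1$, $L$ of class $C^\infty$, and a minimum of order $q$.*

(iii) *Without $(L)'$, a polynomial Lagrangian satisfying $(H)$ can have a minimum of order $5/2$.*

REMARKS. Theorem 2 assumes no strict form of $(W)$ and no transversality at corners. The excess function may vanish, in any degenerate way, at velocities which $\tilde x$ does not use.

Under $(H)$ and $(L)'$, the finiteness of the set of corners assumed in §1.2 is therefore a necessary condition for quadratic growth. Moreover, to establish quadratic growth it suffices to prove growth with any exponent less than 3.

For a $C^3$ function on $\mathbb R^n$, the absence of orders between 2 and 3 follows from Taylor's formula. That argument is not available here, since $J$ is not even continuous in the uniform norm.

## 3. Proof of the result.

The letters $c$ and $C$ denote positive constants which may change from line to line, and $|A|$ is the Lebesgue measure of a set $A$.

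3.1. *Cluster values of the velocity.* Fix $t_0\in[a,b)$. Call $v$ a *right cluster value* at $t_0$ if, for every $\varepsilon>0$, the set

$$\{t\in(t_0,t_0+\varepsilon):|\tilde u(t)-v|<\varepsilon\}$$

has positive measure. These values form a nonempty compact set. By $(E)$ and $(L)'$, each of them satisfies

$$L_u\big(t_0,\tilde x(t_0),v\big)=p(t_0),\qquad L_{uu}\big(t_0,\tilde x(t_0),v\big)\ge\delta\,\mathrm{Id}.$$

They are therefore isolated, and so finite in number, say $v_1,\dots,v_m$.

Let $U_j(t,x,p)$ be the $C^2$ solution of $L_u(t,x,U)=p$ near $v_j$ given by the implicit function theorem. For small $\varepsilon$, the interval $[t_0,t_0+\varepsilon]$ is, up to a null set, the disjoint union of measurable sets $A_1,\dots,A_m$ such that

$$\tilde u(t)=U_j\big(t,\tilde x(t),p(t)\big)\quad\text{for } t\in A_j. \tag{3.1}$$

Each $A_j$ has positive measure in every right neighborhood of $t_0$. The restriction of $\tilde u$ to $A_j$ is Lipschitz and tends to $v_j$ at $t_0$.

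If $m=1$, repeated use of (3.1) and $(E)$ shows that $\tilde u$ is continuous, then $C^1$, then $C^2$ on $[t_0,t_0+\varepsilon]$. Left cluster values are treated in the same way. By compactness, either $\tilde x$ is piecewise $C^3$, or there are at least two cluster values on one side of some point. In the latter case $\tilde x$ is not piecewise $C^1$.

REMARK. Suppose that $(W)'$ holds, and let $v,v'$ be cluster values at $t_0$, from either side. Then $z\mapsto E(t_0,\tilde x(t_0),z,v')$ is nonnegative near $v$ and vanishes at $v$. Its gradient there is $-L_{uu}(t_0,\tilde x(t_0),v)(v'-v)$, so $v=v'$. Hence $\tilde x$ is $C^1$, as asserted in §1.1.

3.2. *Arcs that are not piecewise smooth.* Reversing time if necessary, suppose that $m\ge2$ on the right of $t_0$. We prove that (c) holds.

LEMMA 1. *Let $I\subset[t_0,t_0+\varepsilon]$ be an interval of length $\ell$, and let $v$ be a value of $\tilde u$ on $A_j\cap I$. Let $\varphi$ be bounded and measurable, zero outside $A_j\cap I$, with $\varphi\ge-\frac12$ and $\int\varphi=0$. Put $\Phi(\tau)=\int_a^\tau\varphi$. Then*

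$$x\big(\tau+\Phi(\tau)\big)=\tilde x(\tau)+\Phi(\tau)v \tag{3.2}$$

*defines a feasible arc, and*

$$\|x-\tilde x\|\le C\ell,\qquad |J(x)-J(\tilde x)|\le C\ell^3,$$

*where $C$ is independent of $I$, $v$ and $\varphi$.*

PROOF. We have $\int|\varphi|\le\ell$ and $|\Phi|\le\ell$. The map $\tau\mapsto\tau+\Phi(\tau)$ is bi-Lipschitz from $I$ onto $I$ and is the identity elsewhere. The velocity of $x$ at $\tau+\Phi(\tau)$ is

$$w=\tilde u+\frac{\varphi}{1+\varphi}\,(v-\tilde u).$$

Since $|\varphi/(1+\varphi)|\le1$, (3.1) gives $|w-\tilde u|\le C\ell$. Thus $x$ has a uniform Lipschitz constant and equals $\tilde x$ off $I$. This proves the first estimate.

Set $\Delta=\tilde L_t+\tilde L_x\cdot v$. By Taylor's formula,

$$L(\tau+\Phi,\tilde x+\Phi v,w)=\tilde L+\Phi\Delta+p\cdot(w-\tilde u)+O(\ell^2).$$

Multiply by the positive function $1+\varphi$, whose integral over $I$ is $\ell$, and integrate:

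$$J(x)-J(\tilde x)=\int_I\big[\varphi\,(h+p\cdot v)+\Phi\Delta\big]\,d\tau+\int_I\varphi\,\Phi\,\Delta\,d\tau+O(\ell^3).$$

By $(E)$ and $(D)$, the first integrand is the derivative of $\Phi\,(h+p\cdot v)$, so the first integral is zero. On $A_j\cap I$ the function $\Delta$ differs from a constant by $O(\ell)$, and $\int\varphi\Phi=0$. Hence the second integral is $O(\ell^3)$. ∎

It remains to choose $I$ and $\varphi$ so that $\|x-\tilde x\|$ is comparable to $\ell$. Let $g=\sum_iv_i\mathbf 1_{A_i}$. Lemma 2 of the appendix provides an index $j$, a constant $c>0$, and a sequence of intervals $I$ shrinking to $t_0$. Each of them, of length $\ell$, consists of three consecutive intervals $I_1,I_2,I_3$ with

$$|A_j\cap I_1|>0,\qquad \Big|\int_{I_2}(g-v_j)\Big|\ge c\ell,\qquad |A_j\cap I_3|\ge c\ell. \tag{3.3}$$

Fix an integer $N\ge2/c$ and put $s=|I_2|/N$. Define

$$\varphi=\frac{s}{|A_j\cap I_1|}\mathbf 1_{A_j\cap I_1}-\frac{s}{|A_j\cap I_3|}\mathbf 1_{A_j\cap I_3}.$$

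Then $\varphi\ge-\frac12$, so Lemma 1 applies. Since $\Phi=s$ on $I_2$, (3.2) yields

$$\tilde x(\tau+s)-x(\tau+s)=\int_\tau^{\tau+s}(\tilde u-v)\qquad(\tau\in I_2).$$

Add this identity over the $N$ equal subintervals of $I_2$. Along our sequence, $\tilde u-v$ differs from $g-v_j$ by $o(1)$, uniformly on $I$. Therefore

$$N\|x-\tilde x\|\ge\Big|\int_{I_2}(\tilde u-v)\Big|\ge c\ell-o(\ell).$$

So $r=\|x-\tilde x\|$ is comparable to $\ell$, and Lemma 1 gives $\gamma(r)\le Cr^3$. This proves (c).

3.3. *Piecewise smooth arcs.* Suppose now that $\tilde x$ is piecewise $C^3$ and does not have quadratic growth. We prove that (b) holds.

On each piece define

$$F(t,y,w)=L(t,\tilde x+y,\tilde u+w)-\tilde L-\tilde L_x\cdot y-\tilde L_u\cdot w,$$

$$e(t,w)=F(t,0,w),\qquad G(t,w)=F_y(t,0,w).$$

There $F$ and $e$ are $C^2$, and $G$ is $C^1$. By $(E)$, every arc $y$ vanishing at $a$ and $b$ satisfies

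$$J(\tilde x+y)-J(\tilde x)=\mathcal F(y):=\int_a^bF(t,y,\dot y)\,dt .$$

By $(W)$ and continuity, $e\ge0$ on each piece. By $(L)'$ and $(H)$(ii), there are $\kappa>0$ and $0<\delta_0<R$ such that

$$e(t,w)\ge\kappa|w|^2\ \ (|w|\le\delta_0),\qquad F(t,y,w)\ge|w|\ \ (|y|\le1,\ |w|>R). \tag{3.4}$$

For $|y|\le1$ and $|w|\le2R+2$, Taylor's formula gives

$$F=e+y\cdot G+O(|y|^2),\qquad |G|\le C|w|,\qquad |F_y|+|F_w|\le C(|y|+|w|), \tag{3.5}$$

$$F=Q(t;y,w)+O(|y|^3+|w|^3). \tag{3.6}$$

Here $Q$ is a quadratic form in $(y,w)$ whose coefficients are Lipschitz on each piece.

Since quadratic growth fails, there are arcs $y_k$ vanishing at $a$ and $b$ with

$$0<\rho_k:=\|y_k\|\to0,\qquad \mathcal F(y_k)\le\varepsilon_k\rho_k^2,\qquad \varepsilon_k\downarrow0 .$$

We usually omit the index $k$; constants do not depend on it. Write $w=\dot y$, and divide $[a,b]$ into

$$S_0=\{|w|<\delta_0\},\qquad S=\{\delta_0\le|w|\le R\},\qquad S_\infty=\{|w|>R\}.$$

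Put $\mu=|S|$. Using (3.4), (3.5), and the inequality $C\rho|w|\le\frac\kappa2|w|^2+C'\rho^2$ on $S_0$, we obtain

$$\int_{S_0}|w|^2+\int_Se(t,w)+\int_{S_\infty}|w|\le C\rho(\rho+\mu). \tag{3.7}$$

After passing to a subsequence, one of two cases occurs.

**Case 1: $\mu/\rho\to\infty$.** By (3.7), the integral of $|w|$ over $S_0\cup S_\infty$ is $o(\mu)$. As $\|y\|=o(\mu)$ also,

$$\sup_t\Big|\int_{S\cap[a,t]}w\Big|=o(\mu). \tag{3.8}$$

Along a subsequence, some fixed piece $I$ has $|S\cap I|\ge c\mu$. Let $\nu_k$ be the image of normalized Lebesgue measure on $S\cap I$ under $t\mapsto(t,w(t))$. We may assume that $\nu_k$ converges weakly to a probability measure $\nu$ on $I\times\{\delta_0\le|w|\le R\}$.

By (3.7), $\int e\,d\nu_k\le C\rho$. If $[t-s,t+s]\subset I$, then $e(t\pm s,w)\ge0$ implies

$$|e_t(t,w)|\le e(t,w)/s+Cs .$$

Take $s=\sqrt{\rho\mu}$. The times within $s$ of the ends of $I$ carry $\nu_k$-mass at most $Cs/\mu$. Hence

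$$\int|e_t|\,d\nu_k\le C(\rho/s+s+s/\mu)\to0 .$$

It follows that $e=e_t=0$ on the support of $\nu$. Moreover, (3.8) and integration by parts give $\int\psi(t)\,w\,d\nu=0$ for every $\psi\in C^1(I)$. So when $\nu$ is disintegrated with respect to $t$, almost every conditional measure has barycenter zero.

By Carathéodory's theorem, there are therefore $t_*\in I$, finitely many vectors $w_i$ with $\delta_0\le|w_i|\le R$, and weights $\alpha_i>0$ of sum 1, such that

$$\sum_i\alpha_iw_i=0,\qquad e(t_*,w_i)=e_t(t_*,w_i)=0 .$$

For small $\ell$, take $[\tau,\tau+\ell]\subset I$ containing $t_*$. Let $Y^+$ vanish outside this interval, and inside it let it have the slopes $w_i$ in succession, for times $\alpha_i\ell$. Let $Y^-(t)=-Y^+(2\tau+\ell-t)$ on the interval, and $Y^-=0$ elsewhere. Then $\|Y^\pm\|=c_0\ell$, with $c_0>0$ independent of $\ell$. By (3.5),

$$\mathcal F(Y^\pm)=\pm\int Y^+\cdot G(t_*,\dot Y^+)\,dt+O(\ell^3).$$

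One of these two numbers is at most $C\ell^3$. Hence $\gamma(c_0\ell)\le C\ell^3$ for all small $\ell$, which is (b).

**Case 2: $\mu\le C\rho$.** The right side of (3.7) is now $O(\rho^2)$, and so $\int|w|\le C\rho$. We first remove the intermediate and the very large velocities from $y$, and then enlarge it.

*Truncation.* Let $K\ge1$, and take $k$ so large that $K\rho<\delta_0$ and $\kappa K\rho\le1$. Until $K$ is fixed, constants do not depend on it. Put

$$B=S_\infty\cup\{t\in S_0:|w|>K\rho\},\qquad \beta=\int_B|w| .$$

Then $|B|\le\beta/\rho$, and $\beta\le C\rho/K$ by (3.7). Define $\hat y$ by

$$\hat y(a)=0,\qquad \dot{\hat y}=w\,\mathbf 1_{[a,b]\setminus B}+d,\qquad d=\frac1{b-a}\int_Bw .$$

We have $\hat y(b)=0$, $\|\hat y-y\|\le2\beta$ and $|d|\le C\beta$. On $B$, (3.4) and (3.5) give

$$F(t,y,w)\ge(\kappa K-C)\rho|w|,\qquad F(t,\hat y,d)\le C\rho^2 .$$

Off $B$, (3.5) gives

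$$|F(t,\hat y,w+d)-F(t,y,w)|\le C(\rho+|w|)\beta .$$

Integrating, we find $\mathcal F(\hat y)-\mathcal F(y)\le(C-\kappa K)\rho\beta$.

Fix $K$ so large that this is nonpositive and $2\beta\le\rho/2$. Rename $\hat y$ and its derivative as $y$ and $w$, keeping $\rho$ and $S$. For large $k$ we then have

$$\tfrac12\rho\le\|y\|\le2\rho,\qquad \mathcal F(y)\le\varepsilon_k\rho^2,\qquad |S|\le C\rho,$$

$$|w|\le R+1\ \text{ on } S,\qquad |w|\le C\rho\ \text{ off }S .$$

*Dilation.* Fix a small $r>0$. From now on, constants depend on neither $r$ nor $k$. Put $\lambda=r/\|y\|$, so that $\lambda\rho\le2r$. Take $k$ so large that $\lambda\ge2$ and $\rho\le r$.

On each piece $I=[t',t'']$ set

$$\theta=\frac{|S\cap I|}{|I|},\qquad s(t)=\int_{t'}^t(\mathbf 1_S-\theta),\qquad T(t)=t+(\lambda-1)s(t).$$

Then $|s|\le C\rho$ and $|T-t|\le Cr$, and

$$\dot T=\lambda+O(r)\ \text{ on }S,\qquad \dot T=1+O(r)\ \text{ off }S .$$

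For $r$ below a bound independent of $k$, we have $\dot T\ge\frac12$, and $T$ is a bi-Lipschitz map of each piece onto itself. Define $Y$ by $Y(T(t))=\lambda y(t)$. It vanishes at $a$ and $b$, its norm is $r$, and

$$\mathcal F(Y)=\int_a^b\Psi\,dt,\qquad \Psi:=F\big(T,\lambda y,\lambda w/\dot T\big)\,\dot T .$$

Off $S$, both $\lambda y$ and $\lambda w$ are $O(r)$. Two applications of (3.6) give

$$\Psi=\lambda^2Q(t;y,w)+O(r^3)=\lambda^2F(t,y,w)+O(r^3). \tag{3.9}$$

On $S$ we have $\lambda w/\dot T=w+O(\rho)$, so that

$$\Psi=\lambda F(T,\lambda y,w)+O(r). \tag{3.10}$$

The second factor $\lambda$ comes from the Weierstrass condition. The map $t\mapsto t-s(t)$ is nondecreasing and fixes the ends of $I$, so it takes its values in $I$. Expand $e(\cdot,w)$ about $t$. The first order terms cancel in

$$e(T,w)+(\lambda-1)\,e(t-s,w)=\lambda\,e(t,w)+O(r^2).$$

Since $e(t-s,w)\ge0$, it follows that $e(T,w)\le\lambda e(t,w)+Cr^2$. With (3.5) and the Lipschitz continuity of $G$, this yields

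$$F(T,\lambda y,w)\le\lambda\big[e(t,w)+y\cdot G(t,w)\big]+Cr^2\le\lambda F(t,y,w)+Cr^2 .$$

By (3.10), therefore,

$$\Psi\le\lambda^2F(t,y,w)+C\lambda r^2+Cr\quad\text{on }S. \tag{3.11}$$

Integrate (3.9) and (3.11), using $|S|\le C\rho$ and $\lambda\rho\le2r$:

$$\gamma(r)\le\mathcal F(Y)\le\lambda^2\mathcal F(y)+Cr^3+Cr\rho_k\le4\varepsilon_kr^2+Cr^3+Cr\rho_k .$$

Letting $k\to\infty$ with $r$ fixed gives (b).

The three cases plainly exclude one another, so Theorem 2 is proved. ∎

## 4. Appendix.

We prove here the selection lemma used in §3.2, taking $t_0=0$.

LEMMA 2. *Let $A_1,\dots,A_m$, with $m\ge2$, be a measurable partition of $[0,\varepsilon]$, each member of which has positive measure in every neighborhood of $0$. Let $v_1,\dots,v_m$ be distinct vectors, and let $g=\sum_i v_i\mathbf 1_{A_i}$. Then there are $j$, $c>0$, and a sequence of intervals shrinking to $0$, each of which can be divided into consecutive intervals $I_1,I_2,I_3$ satisfying* (3.3), *with $\ell$ its length.*

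PROOF. Given a sequence of intervals, map each affinely and increasingly onto $[0,1]$. Along a subsequence, the transported functions $\mathbf 1_{A_i}$ converge weak* in $L^\infty$ to functions $\theta_i\ge0$ of sum 1. Put $\bar g=\sum_i\theta_iv_i$.

It suffices to find $j$ and $0<s_1<s_2<1$ with

$$\int_{s_1}^{s_2}(\bar g-v_j)\ne0,\qquad \int_{s_2}^1\theta_j>0, \tag{4.1}$$

provided that either $\int_0^{s_1}\theta_j>0$ or all the intervals begin at $0$. Let $d_i(r)=|A_i\cap[0,r]|/r$.

*Suppose that $\max_id_i(r)$ does not tend to $1$ as $r\downarrow0$.* Choose intervals $[0,r_k]$, with $r_k\downarrow0$, along which it stays bounded away from 1. Then at least two of the $\theta_i$ are nonzero. For each nonzero $\theta_i$, let $b_i>0$ be the right end of its essential support.

Since the $v_i$ are distinct, the identity $\bar g=v_i$ a.e. on $(0,b_i)$ can hold for at most one of these indices. Take one of them, $j$, for which it fails. Then (4.1) holds for suitable $0<s_1<s_2<b_j$.

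*Suppose that $\max_id_i(r)\to1$.* By continuity, a single one of the $d_i$, say $d_1$, tends to 1. Let $B$ be the complement of $A_1$, and choose density points $\tau_k\downarrow0$ of $B$. The continuous function

$$f_k(\rho)=\frac{|B\cap[\tau_k-\rho,\tau_k+\rho]|}{2\rho}$$

tends to 1 as $\rho\downarrow0$. For large $k$ it is less than $\frac14$ on $[\tau_k/2,\tau_k]$.

Let $\rho_k$ be the largest $\rho\le\tau_k$ with $f_k(\rho)=\frac14$. Then $\rho_k<\tau_k/2$ and $f_k(2\rho_k)\le\frac14$. We use the intervals $[\tau_k-2\rho_k,\tau_k+2\rho_k]$. The set $B$ has measure $\rho_k/2$ in the middle half, and measure at most $\rho_k/2$ in the two outer quarters together. Hence $\theta_1$ has positive integral over both $[0,\frac14]$ and $[\frac34,1]$, while some $\theta_i$ with $i\ne1$ has positive integral over $[\frac14,\frac34]$.

If $\bar g$ is not a.e. equal to $v_1$ on $[\frac14,\frac34]$, take $j=1$ and suitable $s_1,s_2$ in that interval. Otherwise take $j=i$, and let $s_1<s_2$ divide the integral of $\theta_i$ over $[\frac14,\frac34]$ into three equal parts. The first integral in (4.1) is then $(s_2-s_1)(v_1-v_i)\ne0$. In both cases $\int_0^{s_1}\theta_j>0$. ∎

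## 5. Examples.

The examples below prove Theorem 3. Each satisfies $(H)$.

5.1. *Infinitely many corners with cubic growth.* Let $n=3$, read indices modulo 3, and let $\mathbf e_j$ be the standard basis. Put $g_j(x)=x_{j+2}-2x_{j+1}$, and consider

$$\text{minimize } J(x)=\int_0^5\prod_{j=1}^3\Big(|\dot x-\mathbf e_j|^2+g_j(x)^2\Big)\,dt,\qquad x(0)=0,\quad x(5)=(2,1,2).$$

Let $\Gamma_0$ be the polygonal path with vertices $(\frac12,1,1)$, $(\frac12,1,2)$, $(2,1,2)$, and let $Mx=\frac12(x_2,x_3,x_1)$. The paths $M^k\Gamma_0$, $k\ge0$, join into a staircase from $0$ to $(2,1,2)$. Parametrize it by $t=x_1+x_2+x_3$ and call the resulting arc $\tilde x$.

On each segment, $\tilde u=\mathbf e_j$ and $g_j(\tilde x)=0$ for some $j$. Thus $J(\tilde x)=0$ and $\tilde L_{uu}\ge8\,\mathrm{Id}$. So $\tilde x$ is a global minimizer that satisfies $(L)'$ and has infinitely many corners. We claim that

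$$J(x)\le\varepsilon^3,\quad 0<\varepsilon\le1\qquad\Longrightarrow\qquad\|x-\tilde x\|\le C\varepsilon. \tag{5.1}$$

This gives $\gamma(r)\ge cr^3$ for small $r$.

Choose $j(t)$ measurably so that $\mathbf e_{j(t)}$ is a basis vector nearest to $\dot x(t)$. The other two factors of the integrand are at least $\frac12$, so

$$\int_0^5\Big(|\dot x-\mathbf e_{j(t)}|^2+g_{j(t)}(x)^2\Big)\,dt\le4\varepsilon^3 .$$

The set $Z$ on which $|g_{j(t)}(x(t))|>\varepsilon$ has measure at most $4\varepsilon$. Define

$$z(t)=\int_{[0,t]\setminus Z}\mathbf e_{j(\tau)}\,d\tau,\qquad \eta=30\varepsilon .$$

Then $\|x-z\|\le9\varepsilon$, each $z_j$ is nondecreasing, and

$$z_j\text{ is constant on any interval on which }|g_j(z)|>\eta. \tag{5.2}$$

Call a time $s$ *marked*, with index $j$ and size $\alpha$, if

$$z_{j+1}(s)=\alpha,\qquad|z_j(s)-2\alpha|\le\eta,\qquad|z_{j+2}(s)-2\alpha|\le\eta .$$

The time $s_0=5$ is marked, with index 1 and a size $\alpha_0$ satisfying $|\alpha_0-1|\le\eta$.

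Suppose that $s$ is marked with index 1 and size $\alpha\ge10\eta$. Let $\tau_1>0$ be the first time at which $z_2=\alpha$. Then $z_2=\alpha$ on $[\tau_1,s]$. By (5.2), $|g_2(z(\tau_1))|\le\eta$, so

$$2z_3(\tau_1)\le z_1(\tau_1)+\eta\le2\alpha+2\eta. \tag{5.3}$$

Hence there is a first time $\tau_2\in(\tau_1,s]$ at which $z_3=2\alpha-\eta$. On $[\tau_1,\tau_2)$ we have $g_1(z)<-\eta$, so $z_1$ equals a constant $\alpha'$ there. Since $z_3$ is not constant on this interval, (5.2) gives

$$|\alpha-2\alpha'|\le\eta .$$

The first inequality in (5.3) now shows that $z_3(\tau_1)<\alpha$. So $z(s')=(\alpha',\alpha,\alpha)$ for some $s'\in(\tau_1,\tau_2)$. This time is marked with index 3 and size $\alpha'$.

On $[s',\tau_2]$, $z$ lies within $\eta$ of the first segment of $\alpha\Gamma_0$. On $[\tau_2,s]$, by monotonicity, it lies within $2\eta$ of the second.

Repeat this step, permuting the indices cyclically. We obtain marked times $s_0>s_1>\cdots$, with sizes satisfying $|\alpha_k-2^{-k}|\le\eta$, such that $z([s_{k+1},s_k])$ lies within $C\eta$ of $M^k\Gamma_0$. The process stops when $\alpha_k<10\eta$, and then $|z|\le C\eta$ on $[0,s_k]$.

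Thus each $z(t)$ is within $C\varepsilon$ of some point $\tilde x(t')$. The sum of the coordinates of $z(t)$ differs from $t$ by at most $4\varepsilon$, so $|t-t'|\le C\varepsilon$. This proves (5.1).

5.2. *Every order $q\ge3$.* Let $\chi$ be $C^\infty$, with $0\le\chi\le1$, supported in $(\frac34,\frac32)$ and equal to 1 on $[\frac78,\frac98]$. Put $\ell_k=2^{-k^3}$ and

$$\sigma(t)=\sum_{k\ge2}2^{-k^2}\ell_k^{\,q-3}\,\chi(2^kt)\big[(t-2^{-k})^2-\ell_k^2\big].$$

The terms have disjoint supports, and the series converges in every $C^m$. We have $|\sigma|\le1$, and $\sigma$ is negative exactly on $D=\bigcup_k(2^{-k}-\ell_k,2^{-k}+\ell_k)$.

On $[0,1]$ take

$$L(t,u)=(u^2-1)^2+\tfrac12\sigma(t)(u^3-3u).$$

Let $\tilde u=-1$ on $D$ and $\tilde u=1$ elsewhere. Let $\tilde x(t)=\int_0^t\tilde u$, and prescribe its end values. Then $\tilde L_{uu}=8+3|\sigma|$, and

$$L(t,u)-L(t,\tilde u)=(u-\tilde u)^2\Big[(u+\tilde u)^2+\tfrac12|\sigma|(\tilde uu+2)\Big]\ge\tfrac12(u^2-1)^2+\tfrac38|\sigma|(u-\tilde u)^2. \tag{5.4}$$

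So $\tilde x$ is a global minimizer that satisfies $(L)'$ and has infinitely many corners.

Fix $q'>q$ and put $\alpha=1/(q'-1)$. Then

$$\int_D|\sigma|^{-\alpha}=C\sum_k2^{\alpha k^2}\ell_k^{\,1-\alpha(q-1)}<\infty .$$

For a feasible $x$, let $\Lambda=J(x)-J(\tilde x)$ and $S=\{t\in D:\dot x(t)>0\}$. By (5.4), $\int_S|\sigma|\le C\Lambda$, and Hölder's inequality gives $|S|\le C\Lambda^{1/q'}$. Since $x-\tilde x$ vanishes at both ends,

$$\|x-\tilde x\|\le\int(\dot x-\tilde u)^+\le\int|\dot x^2-1|+2|S|\le C\big(\Lambda^{1/2}+\Lambda^{1/q'}\big).$$

Hence the order is at most $q$.

Reversing the sign of $\tilde u$ on $[2^{-k}-\ell_k,2^{-k}+3\ell_k]$ gives a feasible arc at distance $4\ell_k$ from $\tilde x$. It raises $J$ by at most $C2^{-k^2}\ell_k^{\,q}$. The order is therefore exactly $q$.

5.3. *Case* (b), *and the role of $(L)'$.* Take $n=1$, the interval $[0,1]$, zero end values, and $\tilde x=0$.

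For $L=u^2\big[(u^2-1)^2+t^2\big]$, condition $(L)'$ holds. On $S=\{\frac12\le|\dot x|\le2\}$ the integrand is at least $t^2/4$, so $|S|^3\le12J(x)$. Off $S$ it is at least $\dot x^2/2$. Hence

$$\|x\|\le C\big(J(x)^{1/2}+J(x)^{1/3}\big).$$

A tent of height $r$ on $[0,2r]$ costs $8r^3/3$. This is case (b), with $\gamma(r)$ comparable to $r^3$.

For $L=t^2u^2+u^4$, condition $(L)'$ fails. Splitting $\int|\dot x|$ at $t=\ell$ and applying Hölder's inequality gives

$$\|x\|\le\ell^{3/4}J(x)^{1/4}+\ell^{-1/2}J(x)^{1/2}.$$

When $0<J(x)\le1$, the choice $\ell=J(x)^{1/5}$ yields $\|x\|\le2J(x)^{2/5}$. A tent of height $r$ on $[0,2\sqrt r]$ costs $\frac{14}3r^{5/2}$. The minimum therefore has order $5/2$, which completes the proof of Theorem 3. ∎
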